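\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs}
\usepackage{natbib}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\II}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\oPhi}{\overline{\Phi}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Sharp Bounds on the Power of Symmetry Tests\\ for Bivariate Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\rule{\textwidth}{0.8pt}
\begin{abstract}
The worst-case power of tests of symmetry for a bivariate copula $C$ with unknown continuous margins is studied. Let $R_C$ be the squared $L^2$ distance between $C$ and its transpose, and let $R_n$ be its empirical version. Asymptotically, no test of level $\alpha$ can guarantee more power against $4nR_C\ge\rho^2$ than the two-sided $z$-test has against a shift $\rho$. For $\alpha\le0.215$, the test comparing $4nR_n$ with a $\chi^2_1$ quantile has limiting size exactly $\alpha$ over all symmetric copulas, with no smoothness assumption. It attains the bound exactly for every $\rho$ above a threshold depending only on $\alpha$. Under Bernstein smoothing of order $m$, this optimality is kept when $m\gg n$ and lost when $\sqrt n\ll m\ll n$. For a fixed separation $t<1/3$ in supremum distance, the minimax error exponent is found, and the Kolmogorov-Smirnov statistic attains it. Knowing the margins multiplies this exponent by a factor that tends to nine as $t\to0$.
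\end{abstract}
\noindent\rule{\textwidth}{0.8pt}

\section{Introduction}

Many standard copula families are symmetric, whereas applications such as the flood analysis of \cite{Grimaldi2006} call for asymmetric models. Several tests are available to decide between the two. \cite{Genest2012} compared the empirical copula with its transpose, and \cite{Harder2017} carried this to higher dimensions. \cite{Beare2020} calibrated the same statistics by randomization, \cite{Kiriliouk2021} resampled from the empirical beta copula, and \cite{Baringhaus2025} used pattern frequencies. \cite{Lyu2022} smoothed the statistics of \cite{Genest2012} with Bernstein polynomials. For copulas with continuous partial derivatives, they obtained null limits and consistency against fixed alternatives, and they reported higher power in simulations.

The present work asks how much power any such refinement can guarantee. Let $(X,Y)$ have unknown continuous margins and copula $C$, and write $f^\top(u,v)=f(v,u)$. The consistency theorem of \citet[Theorem~3]{Lyu2022} involves the measures of asymmetry
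\[
R_C=\|C-C^\top\|_2^2,\qquad T_C=\|C-C^\top\|_\infty ,
\]
where the norms are taken on $[0,1]^2$. Accordingly, the hypotheses considered for a sample of size $n$ are
\[
\mathscr H_0:\ C=C^\top\qquad\text{versus}\qquad \mathscr H_1(\rho):\ 4nR_C\ge\rho^2 ,
\]
as well as $\mathscr H_0$ versus $T_C\ge t$. Both problems contain the problem of testing whether a coin is fair, which bounds the power of every test. The main result is that the first bound is exact. For levels $\alpha\le0.215$ and every $\rho\ge\rho_0(\alpha)$, the unsmoothed Cram\'er-von Mises statistic, compared with a chi-square quantile, is asymptotically maximin over all copulas. An explicit and nearly matching bound is given for moderate $\rho$. For example, at level $5\%$ and for large $n$, no test has power $90\%$ throughout $R_C\ge2.62/n$, while this test has power $90\%$ throughout $R_C\ge2.68/n$.

The calibration is closest to that of \citet[Theorem~6]{SRB2007}. They bounded the level of the distance covariance test by dividing the statistic by its estimated mean and applying an inequality of \cite{SB2003}, with Bernoulli variables as the extreme case. The same inequality is used here, together with two new ingredients. The first is a sharp universal bound, $1/4$, on the mean of the null limit of the Cram\'er-von Mises statistic. The second is a description of its limits along arbitrary sequences of copulas. Weak convergence results such as those of \cite{Segers2012} and \cite{Bucher2014} linearize the empirical copula around a fixed $C$, and such a linearization is not available when $C$ oscillates on the scale $n^{-1/2}$. Minimax rates for a different problem, goodness-of-fit for copula densities, were studied by \cite{Gayraud2011}. None of these works gives sharp bounds on power in terms of $R_C$ or $T_C$.

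Section~\ref{sec:lower} introduces the statistics and the lower bound. Section~\ref{sec:cvm} identifies the least favourable symmetric copula, shows that the bound is attained, and examines the Bernstein order. The supremum distance is treated in Section~\ref{sec:ks}, and Section~\ref{sec:final} discusses the scope of the results. The longer proofs are collected in the Appendix.

\section{A lower bound for all tests of symmetry}\label{sec:lower}

\subsection{Description of the test statistics}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $\widehat U_i,\widehat V_i$ be their ranks divided by $n$. The empirical copula and the Bernstein operator of order $m=m_n$ are
\[
\widehat C_n(u,v)=\frac1n\sum_{i=1}^n\II(\widehat U_i\le u,\widehat V_i\le v),\qquad
B_mf(u,v)=\sum_{k,\ell=0}^m f\Big(\frac km,\frac\ell m\Big)P_{m,k}(u)P_{m,\ell}(v),
\]
with $P_{m,k}(u)=\binom mk u^k(1-u)^{m-k}$. Put $f_n=\widehat C_n-\widehat C_n^\top$. The statistics of \cite{Genest2012} and \cite{Lyu2022} studied here are
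\[
R_n=\|f_n\|_2^2,\qquad T_n=\|f_n\|_\infty,\qquad R_{n,m}=\|B_mf_n\|_2^2,\qquad T_{n,m}=\|B_mf_n\|_\infty .
\]
Almost surely, $|f_n(u,v)-f_n(u',v')|\le2|u-u'|+2|v-v'|+4/n$. Consequently,
\begin{equation}\label{eq:det}
\|B_mf_n-f_n\|_\infty\le\frac2{\sqrt m}+\frac4n,\qquad R_{n,m}^{1/2}\le R_n^{1/2}+\frac4m+\frac4n .
\end{equation}
The first bound follows from the binomial variance. For the second, Jensen's inequality gives $R_{n,m}\le(m+1)^{-2}\sum_{k,\ell}f_n(k/m,\ell/m)^2$. Since $k/m\in[k/(m+1),(k+1)/(m+1)]$, this is the squared norm of a step function within $4/m+4/n$ of $f_n$.

Throughout, $Z$ is standard normal, $\oPhi(x)=\PP(Z>x)$, the level is $\alpha\in(0,1)$, and $z$ solves $2\oPhi(z)=\alpha$. The type II error of the two-sided $z$-test at a shift $\rho\ge0$ is the decreasing function
\[
\beta(\rho)=\PP(|Z+\rho|\le z)=\oPhi(\rho-z)-\oPhi(\rho+z).
\]
A test is any measurable function of the sample with values in $[0,1]$; it need not depend only on the ranks. A supremum over a hypothesis runs over all laws with continuous margins that satisfy it. A copula is called \emph{smooth} if it has an infinitely differentiable density on the closed square. Smooth copulas satisfy both regularity assumptions of \cite{Lyu2022}.

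\subsection{A coin-tossing submodel}

Let $0\le\eta<1/6$. Take $X$ uniform on $[0,1]$, and an independent $\xi$ with an even, infinitely differentiable density supported in $[-1,1]$. Let $P_{0,\eta}$ be the law of $(X,Y)$, where
\[
Y=X+\tfrac12+\eta\xi\pmod 1 .
\]
This law is exchangeable, has uniform margins, and satisfies $|Y-X|\ge1/2-\eta$. Its copula for $\eta=0$ is called the \emph{half-turn copula} and is denoted by $C_*$. For $|t|<1$, define
\[
\mathrm dP_{t,\eta}(x,y)=\{1+t\sgn(y-x)\}\dd P_{0,\eta}(x,y).
\]
The signs of $Y_i-X_i$ are sufficient for $t$, and they are tosses of a coin with success probability $(1+t)/2$. The marginal densities of $P_{t,\eta}$ lie between $1-|t|$ and $1+|t|$, and its copula is smooth when $\eta>0$. For $\eta=0$ and $t=\pm1/3$, one recovers copulas with the largest possible asymmetry, $T_C=1/3$; see \cite{Klement2006} and \cite{Nelsen2007}.

\begin{lem}\label{lem:coin}
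If $\ell=(1-|t|)(1-2\eta)-(1+|t|)(1/2+\eta)\ge0$, then the copula $C$ of $P_{t,\eta}$ satisfies $T_C\ge|t|$ and $R_C\ge t^2\ell^2$.
\end{lem}
\begin{proof}
Consider the triangle, of area $\ell^2/2$, given by
\[
\max(u,1-v)\le(1-|t|)(\tfrac12-\eta),\qquad u+1-v\ge(1+|t|)(\tfrac12+\eta).
\]
For $(u,v)$ in it, let $x$ be the $u$-quantile of $X$ and $y$ the $v$-quantile of $Y$. By the bounds on the marginal densities, each of $x$, $1-y$ and $y-x$ is at most $1/2-\eta$. Since $|Y-X|\ge1/2-\eta$, the events $\{X>x,Y\le y\}$ and $\{X>Y\}$ coincide almost surely. Hence $v-C(u,v)=(1-t)/2$. Exchanging the roles of $X$ and $Y$ gives $v-C(v,u)=(1+t)/2$. Thus $|C-C^\top|=|t|$ on the triangle and on its mirror image.
\end{proof}

\begin{thm}\label{thm:lower}
Let $\psi_n$ be tests such that $\limsup_n\EE\psi_n\le\alpha$ under each fixed law with continuous margins and a smooth symmetric copula. Then, for every $\rho>0$,
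\[
\liminf_{n\to\infty}\ \sup_{\mathscr H_1(\rho)}\EE(1-\psi_n)\ge\beta(\rho),
\]
even if the supremum is restricted to smooth copulas.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Only pointwise control of the level is assumed. The theorem therefore covers every choice of statistic, Bernstein order and resampling scheme that is asymptotically valid at smooth copulas.

\section{Optimality of the Cram\'er-von Mises statistic}\label{sec:cvm}

\subsection{The least favourable symmetric copula}

For a copula $C$ and a continuous function $d$ on $[0,1]^2$, put
\[
L_Cd(u,v)=d(u,v)-\dot C_1(u,v)d(u,1)-\dot C_2(u,v)d(1,v),
\]
where the partial derivatives exist almost everywhere. With $(U,V)$ and $(U',V')$ drawn independently from $C$, define the quadratic form
\begin{equation}\label{eq:Q}
Q_C(d)=4\,\EE\big\{d(U,V')-\II(V\le V')d(U,1)-\II(U'\le U)d(1,V')\big\}^2 .
\end{equation}
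The point $(U,V')$ is uniform on the square. Given this point, the expression in braces has mean $L_Cd(U,V')$. Hence
\begin{equation}\label{eq:jensen}
4\|L_Cd\|_2^2\le Q_C(d).
\end{equation}
Moreover, $Q_C(d)$ is continuous in $C$ under uniform convergence, because the integrand in \eqref{eq:Q} is bounded and is continuous outside the null event $\{U=U'\}\cup\{V=V'\}$.

Let $\CC$ be a $C$-Brownian bridge and $\DD=\CC-\CC^\top$. For a fixed symmetric copula with continuous partial derivatives, the weak limit of $nR_n$ is $\|L_C\DD\|_2^2$ \citep{Genest2012}. By \eqref{eq:jensen} and the next result, its mean never exceeds $1/4$.

\begin{prop}\label{prop:trace}
Every symmetric copula $C$ satisfies $\EE Q_C(\DD)\le1$, with equality if and only if $C=C_*$.
\end{prop}
\begin{proof}See Appendix~\ref{app:trace}.\end{proof}

\cite{SB2003} proved that a nonnegative quadratic form $Q$ in centred Gaussian variables with $\EE Q=1$ satisfies $\PP(Q\ge x^2)\le2\oPhi(x)$ whenever $2\oPhi(x)\le0.215$. Being the squared norm of a centred Gaussian element of a Hilbert space, $Q_C(\DD)$ has the form $\sum_j\lambda_jZ_j^2$ with independent standard normal $Z_j$, and $\sum_j\lambda_j\le1$. Therefore, for every symmetric $C$,
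\begin{equation}\label{eq:SB}
\PP\{Q_C(\DD)\ge x^2\}\le2\oPhi(x)\quad\text{if }2\oPhi(x)\le0.215,\text{ in particular if }x\ge1.24 .
\end{equation}

\subsection{Asymptotic behaviour over all copulas}

Let $\mathscr C$ be the space of continuous functions on $[0,1]^2$ that vanish at $(1,1)$ and wherever $uv=0$, with the supremum norm. Let $\mathscr A=\{d\in\mathscr C:d^\top=-d\}$. An even function $\gamma$ on $\mathscr A$ is \emph{negative definite} if $\sum_{i,j}c_ic_j\gamma(d_i-d_j)\le0$ for all finite families with $\sum_ic_i=0$. The following lemma takes the place of linearization.

\begin{lem}\label{lem:limit}
Let the sample of size $n$ have copula $C_n$, and suppose that $2(nR_{C_n})^{1/2}\to r\in[0,\infty]$ along some sequence of sample sizes. If $r=\infty$, then $nR_n\to\infty$ in probability. If $r<\infty$, then along a subsequence $C_n$ converges to a symmetric copula $C$ and $2(nR_n)^{1/2}\rightsquigarrow F(\DD)$. Here $F$ and an auxiliary function $\gamma$ are continuous maps from $\mathscr A$ to $[0,\infty)$ such that, for all $d\in\mathscr A$,
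\begin{enumerate}
\item[(a)] $\gamma$ is even and negative definite, and $\gamma(d)\le Q_C(d)$;
\item[(b)] $|r-\gamma(d)^{1/2}|\le F(d)\le r+\gamma(d)^{1/2}$ and $\gamma(2d)^{1/2}\le F(d)+F(-d)$;
\item[(c)] $F(d)^2+F(-d)^2\ge2r^2-2Q_C(d)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

Under the null hypothesis, this yields a sharp critical value that requires no resampling.

\begin{thm}\label{thm:size}
If $\alpha\le0.215$, then
\[
\lim_{n\to\infty}\ \sup_{\mathscr H_0}\PP(4nR_n>z^2)=\alpha .
\]
Under the half-turn copula, $4nR_n\rightsquigarrow\chi_1^2$. Both statements also hold for $R_{n,m}$ if $m/\sqrt n\to\infty$.
\end{thm}
\begin{proof}See Appendix~\ref{app:size}.\end{proof}

Under the alternative, the unsmoothed test meets the bound of Theorem~\ref{thm:lower} once $\rho$ is large enough.

\begin{thm}\label{thm:power}
Let $\alpha\le0.215$.
\begin{enumerate}
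\item[(i)] For every $\rho\ge z+1.24$,
\[
\limsup_{n\to\infty}\ \sup_{\mathscr H_1(\rho)}\PP(4nR_n\le z^2)\le\oPhi(\rho-z)+\oPhi\big(\sqrt{\rho^2-z^2}\big).
\]
\item[(ii)] There is a finite $\rho_0$, depending only on $\alpha$, such that for every $\rho\ge\rho_0$,
\[
\lim_{n\to\infty}\ \sup_{\mathscr H_1(\rho)}\PP(4nR_n\le z^2)=\beta(\rho).
\]
For these $\rho$, the test is asymptotically maximin among all tests of asymptotic level $\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

\begin{remark}
For $\alpha=0.05$, one has $\beta(\rho)>0.1$ at $\rho^2/4=2.62$, while the bound in (i) is below $0.1$ at $\rho^2/4=2.68$. These are the figures quoted in the introduction. Some restriction on $\rho$ is needed in (ii). Indeed, mix $\min(u,v)$ with a fixed asymmetric copula, with weights chosen so that $4nR_{C_n}=\rho^2$. Then $\DD=0$ in Lemma~\ref{lem:limit}, and the power tends to zero if $\rho<z$.
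\end{remark}

\subsection{Effect of the Bernstein order}

The multiplier bootstrap of \cite{Lyu2022} is established for $m=cn^a$ with $3/4<a<1$. Throughout this range, smoothing hides alternatives that $R_n$ detects.

\begin{prop}\label{prop:order}
\begin{enumerate}
\item[(i)] If $m/n\to\infty$, then Theorem~\ref{thm:power} holds with $R_{n,m}$ in place of $R_n$.
\item[(ii)] If $m/\sqrt n\to\infty$ and $m/n\to0$, then for every $\rho>0$ there is a sequence of smooth copulas in $\mathscr H_1(\rho)$ under which $nR_{n,m}$ has the same weak limit as under independence. So does its multiplier P-value, for any fixed number of replicates.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

\section{The Kolmogorov-Smirnov statistic and the cost of unknown margins}\label{sec:ks}

For a fixed separation $t$, consider the minimax sum of error probabilities
\[
\mathcal E_n(t)=\inf_{\psi}\Big\{\sup_{\mathscr H_0}\EE\psi+\sup_{T_C\ge t}\EE(1-\psi)\Big\}.
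\]
Let $\mathcal E_n^\circ(t)$ be the same quantity when the margins are known. For $s,t\in[0,1)$, put
\[
\kl(s,t)=\frac{1+s}2\log\frac{1+s}{1+t}+\frac{1-s}2\log\frac{1-s}{1-t}.
\]
For $t>0$, let $s_t\in(0,t)$ solve $\kl(s,0)=\kl(s,t)$, and let $I(t)$ be the common value. By \cite{Chernoff1952}, the least sum of error probabilities in testing a success probability $1/2$ against $(1+t)/2$ from $n$ tosses is $\exp\{-nI(t)+o(n)\}$.

\begin{thm}\label{thm:ks}
Let $0<t<1/3$. For every $n$ and $0<s<t$,
\begin{equation}\label{eq:ks}
\sup_{\mathscr H_0}\PP(T_n\ge s)\le8(2n+1)^2e^{-n\kl(s,0)},\qquad
\sup_{T_C\ge t}\PP(T_n\le s)\le4e^{-n\kl(s,t)} .
\end{equation}
Moreover, as $n\to\infty$,
\[
-\frac1n\log\mathcal E_n(t)\to I(t),\qquad-\frac1n\log\mathcal E_n^\circ(t)\to I(3t).
\]
The first exponent is attained by rejecting when $T_n>s_t$, and also by rejecting when $T_{n,m}>s_t$ for any $m\to\infty$.
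\end{thm}
\begin{proof}See Appendix~\ref{app:ks}.\end{proof}

\begin{remark}
As $t\to0$, one has $I(t)\sim t^2/8$, so $I(3t)/I(t)\to9$. In this sense, unknown margins multiply the required sample size by nine. By contrast, \cite{GenestSegers2010} showed that, under a positive dependence condition, using ranks lowers the asymptotic variance of the empirical copula.
\end{remark}

\section{Final remarks}\label{sec:final}

The worst-case power of symmetry tests was bounded through a coin-tossing submodel, and the bounds were attained by unsmoothed statistics. For $R_C$, this holds at a fixed level $\alpha\le0.215$ and a fixed separation $\rho\ge\rho_0(\alpha)$. For $T_C$, it holds for the error exponent. By these criteria, no choice of smoothing can do better.

These worst-case results do not conflict with the gains observed by \cite{Lyu2022} in particular models. The critical value of Theorem~\ref{thm:size} cannot be lowered over the whole null hypothesis, but it can be very conservative at a given copula. Under independence, the null limit of $nR_n$ has mean $1/30$ rather than $1/4$.

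The threshold $\rho_0$ has not been computed, and the maximin power below it has not been determined exactly. The Cram\'er-von Mises statistic weighted by the empirical copula was not considered.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Fix $\eta\in(0,1/6)$ and $r>\rho/(1-6\eta)$, and put $t_n=r/\sqrt n$. In Lemma~\ref{lem:coin}, $\ell\to(1-6\eta)/2$, so both laws $P_{\pm t_n,\eta}$ satisfy $\mathscr H_1(\rho)$ for large $n$. Under $P_{0,\eta}$, with expectation denoted by $\EE_0$, the variables $\varepsilon_i=\sgn(Y_i-X_i)$ are independent fair signs. The average of the two likelihood ratios therefore satisfies
\[
\Lambda_n=\frac12\prod_{i=1}^n(1+t_n\varepsilon_i)+\frac12\prod_{i=1}^n(1-t_n\varepsilon_i)\rightsquigarrow\Lambda=e^{-r^2/2}\cosh(rZ).
\]
With $c=e^{-r^2/2}\cosh(rz)$, the average of the two type II errors is
\[
\EE_0\{(1-\psi_n)\Lambda_n\}\ge\EE_0\min(\Lambda_n,c)-c\,\EE_0\psi_n .
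\]
Its lower limit is at least $\EE\min(\Lambda,c)-c\alpha=\EE\{\Lambda\II(|Z|\le z)\}=\beta(r)$. Let $\eta\downarrow0$ and $r\downarrow\rho$.
\end{proof}

\section{Proof of Proposition~\ref{prop:trace}}\label{app:trace}
\begin{proof}
The mean is written as an average over the configurations of three random intervals, and is then bounded by adding a conditional square. The latter device comes from extremal combinatorics; see \cite{Razborov2007}.

Let $(U,V)$, $(U',V')$ and $(X,Y)$ be independent draws from $C$, and let $I_1,I_2,I_3$ be the closed intervals with these pairs as endpoints. An interval may reduce to a point, which is then counted as two endpoints. Different intervals almost surely have no endpoint in common. As $C$ is symmetric, the random function
\[
d(u,v)=\II(X\le u,Y\le v)-\II(Y\le u,X\le v)
\]
is centred and has the covariance of $\DD$. Thus $\EE Q_C(\DD)=4\EE\phi^2$, where $\phi$ is the expression in braces in \eqref{eq:Q} for this $d$. Put
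\[
p=\II(V'\in I_1),\quad q=\II(U\in I_2),\quad i=\II(U\in I_3),\quad j=\II(V'\in I_3).
\]
Exchanging $X$ and $Y$ only changes the sign of $\phi$, so suppose $X\le Y$. Then $d(U,1)=i$ and $d(1,V')=-j$. If $U<V'$, then $\phi=i(1-j)-(1-p)i+qj$. If $U>V'$, then $\phi=-j(1-i)-pi+(1-q)j$. In both cases,
\begin{equation}\label{eq:phi}
\phi^2=(ip+jq-ij)^2 .
\end{equation}

Given the intervals, the symmetry of $C$ makes the four choices of an endpoint $U$ of $I_1$ and an endpoint $V'$ of $I_2$ equally likely. Let $n_k$ be the number of endpoints of $I_k$ that lie in $I_3$. The sum of \eqref{eq:phi} over the four choices is symmetric in $I_1$ and $I_2$, and is as follows.
\begin{itemize}
\item If $I_1$ and $I_2$ are disjoint, then $p=q=0$ and the sum is $n_1n_2$.
\item If $I_2\subset I_1$, then $p=1$, $q=0$ and the sum is $n_1(2-n_2)$.
\item If they overlap without being nested, let $e_1,\dots,e_4$ indicate which of their endpoints, in increasing order, lie in $I_3$. The sum is $e_1(1-e_2)+e_1e_4+\max(e_2,e_3)+e_4(1-e_3)$. It equals $0$ if $I_3$ contains no endpoint, $2$ if it contains all four, and $1$ otherwise.
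\end{itemize}
Let $w$ be the total of these sums when each of the three intervals in turn plays the role of $I_3$. Then $\EE\phi^2=\EE w/12$, so $\EE Q_C(\DD)=\EE w/3$.

Next, let $s(I,J)$ equal $1$ if $I\cap J=\emptyset$, $-1$ if $I\subset J$, and $0$ otherwise. Define
\[
\sigma=s(I_1,I_2)s(I_1,I_3)+s(I_2,I_1)s(I_2,I_3)+s(I_3,I_1)s(I_3,I_2).
\]
By conditional independence,
\begin{equation}\label{eq:square}
\EE\sigma=3\,\EE\Big[\big(\EE\{s(I_1,I_2)\mid I_1\}\big)^2\Big]\ge0 .
\end{equation}
Name the intervals \texttt{a}, \texttt{b}, \texttt{c} in the order of their left endpoints, and read the six endpoints from left to right. One of fifteen words results, and it determines $w$ and $\sigma$. Table~\ref{tab:words} shows that $w+\sigma\le3$ in every case. Hence $\EE w\le3$.

\begin{table}[ht]
\centering
\caption{Values of $w$ and $\sigma$. The three summands are the contributions of \texttt{a}, \texttt{b} and \texttt{c}. A single $0$ means that all three vanish.}\label{tab:words}
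\medskip
\begin{tabular}{cccc@{\qquad}cccc}
\toprule
Word&$w$&$\sigma$&$w+\sigma$&Word&$w$&$\sigma$&$w+\sigma$\\
\midrule
\texttt{aabbcc}&$0$&$1+1+1$&3&\texttt{abbcca}&$4+0+0$&$0-1-1$&2\\
\texttt{aabcbc}&$0$&$1+0+0$&1&\texttt{abcabc}&$1+1+1$&$0$&3\\
\texttt{aabccb}&$0$&$1+0-1$&0&\texttt{abcacb}&$1+1+1$&$0$&3\\
\texttt{ababcc}&$0$&$0+0+1$&1&\texttt{abcbac}&$1+1+1$&$0$&3\\
\texttt{abacbc}&$1+1+1$&$0$&3&\texttt{abcbca}&$2+0+0$&$0$&2\\
\texttt{abaccb}&$2+2+0$&$0+0-1$&3&\texttt{abccab}&$0$&$0+0+1$&1\\
\texttt{abbacc}&$0$&$0-1+1$&0&\texttt{abccba}&$0$&$0+0+1$&1\\
\texttt{abbcac}&$2+0+2$&$0-1+0$&3&&&&\\
\bottomrule
\end{tabular}
\end{table}

Under $C_*$ the word is almost surely \texttt{abcabc}, so equality holds. Conversely, suppose $\EE w=3$. Then $\EE\sigma=0$, and the words \texttt{abccab} and \texttt{abccba} have probability zero. These are the words in which one interval lies inside both others. So $\EE\{\PP(I_1\subset I_2\mid I_1)^2\}=0$, and nesting has probability zero. By \eqref{eq:square}, disjointness then has probability zero too.

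Write $I_1=[L,H]$. Since independent copies of this interval meet almost surely, $\operatorname{ess\,sup}L\le\operatorname{ess\,inf}H$. The laws of $L$ and $H$ average to the uniform law, so they are uniform on $[0,1/2]$ and $[1/2,1]$. The absence of nesting makes $L$ and $H$ comonotone. Therefore $H=L+1/2$ and $C=C_*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}
\begin{proof}
Take the margins to be uniform, and write $\|\cdot\|=2\|\cdot\|_2$, with inner product $\langle\cdot,\cdot\rangle$. The set of copulas is compact, so it suffices to treat subsequences along which $C_n\to C$ uniformly. Let $G_n$ be the empirical distribution function of the sample and $\GG_n=\sqrt n(G_n-C_n)$. Quadrants form a Vapnik-\v Cervonenkis class, so $\GG_n\rightsquigarrow\CC$ in $\ell^\infty([0,1]^2)$ \citep[Section~2.8]{vdVW1996}. The paths of $\CC$ lie in $\mathscr C$.

Regard $C_n$ as a distribution function on $\mathbb R^2$, which is $1$-Lipschitz in each argument. For bounded $g$, put
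\[
\theta_g(u,v)=\Big(u-\frac{g(u,1)}{\sqrt n},\,v-\frac{g(1,v)}{\sqrt n}\Big),\qquad\Psi_n(g)=g+\sqrt n\,C_n\circ\theta_g .
\]
In terms of order statistics, $\widehat C_n(u,v)=G_n(X_{(\lfloor nu\rfloor)},Y_{(\lfloor nv\rfloor)})$, with $X_{(0)}=Y_{(0)}=0$. By the Bahadur-Kiefer representation of uniform quantiles, the argument of $G_n$ is $\theta_{\GG_n}(u,v)+o_p(n^{-1/2})$, uniformly in $(u,v)$. Asymptotic equicontinuity of $\GG_n$ then gives $\sqrt n\,\widehat C_n=\Psi_n(\GG_n)+o_p(1)$ uniformly. Hence
\begin{equation}\label{eq:Fn}
2(nR_n)^{1/2}=F_n(\GG_n)+o_p(1),\qquad F_n(g)=\|\Psi_n(g)-\Psi_n(g)^\top\| .
\end{equation}
Each $F_n$ is $12$-Lipschitz for the supremum norm, and $F_n(0)\to r$. This settles the case $r=\infty$.

Let now $r<\infty$, so that $C$ is symmetric. For $d\in\mathscr A$, define
\[
h_n=\sqrt n(C_n-C_n^\top),\quad b_n(d)=d+\sqrt n(C_n\circ\theta_d-C_n),\quad\tilde b_n(d)=d+\sqrt n(C_n^\top\circ\theta_d-C_n^\top).
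\]
Then $\|h_n\|\to r$, and the maps $b_n$ vanish at $0$ and are Lipschitz uniformly in $n$. As $\mathscr A$ is separable, there is a subsequence along which the limits
\[
F(d)=\lim\|h_n+b_n(d)\|,\qquad\gamma(d)=\lim\|b_n(d)\|^2
\]
exist for all $d\in\mathscr A$ and are continuous in $d$. Polynomials are dense in $\mathscr C$ and in $\mathscr A$, since $B_m$ preserves both spaces. So the limit relations below need only be checked for polynomials.

For fixed polynomials $g,g'\in\mathscr C$ and large $n$, the map $\theta_g$ is a diffeomorphism of the square with Jacobian $1+O(n^{-1/2})$. Thus
\begin{equation}\label{eq:iso}
\|f\circ\theta_g\|=\{1+O(n^{-1/2})\}\|f\|\quad\text{uniformly in }f\in L^2 .
\end{equation}
Also, $\theta_g\circ\theta_{g'}=\theta_{g+g'}+O(1/n)$ uniformly, and $\Psi_n(g)^\top=g^\top+\sqrt n\,C_n^\top\circ\theta_{g^\top}$. For polynomials $d,d'\in\mathscr A$, the Lipschitz property of $C_n$ now gives, with uniform remainders,
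\begin{align}
\Psi_n(g)-\Psi_n(g)^\top&=\{h_n+b_n(g-g^\top)\}\circ\theta_{g^\top}+o(1),\label{eq:c1}\\
b_n(d)-b_n(d')&=b_n(d-d')\circ\theta_{d'}+o(1),\label{eq:c2}\\
\{h_n+b_n(-d)\}\circ\theta_d&=h_n-\tilde b_n(d)+o(1),\label{eq:c3}\\
h_n\circ\theta_d&=h_n+b_n(d)-\tilde b_n(d).\label{eq:c4}
\end{align}
By \eqref{eq:iso} and \eqref{eq:c1}, $F_n(g)\to F(g-g^\top)$ for all $g\in\mathscr C$. Since the $F_n$ have a common Lipschitz constant, the extended continuous mapping theorem and \eqref{eq:Fn} give $2(nR_n)^{1/2}\rightsquigarrow F(\DD)$.

By \eqref{eq:iso} and \eqref{eq:c2}, $\gamma(d-d')=\lim\|b_n(d)-b_n(d')\|^2$. This is a limit of squared Hilbert distances, so $\gamma$ is even and negative definite. The triangle inequality gives (b).

By Rademacher's and Fubini's theorems, for large $n$ the copula $C_n$ is differentiable at $\theta_{sd}(u,v)$ for almost every $(s,u,v)\in[0,1]^3$. Integrating along the segment $s\mapsto\theta_{sd}(u,v)$ and using the uniform continuity of $d$, one obtains, almost everywhere and with a uniform remainder,
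\[
b_n(d)=\int_0^1(L_{C_n}d)\circ\theta_{sd}\dd s+o(1).
\]
Minkowski's inequality, \eqref{eq:iso} and \eqref{eq:jensen} yield
\[
\|b_n(d)\|^2\le\|L_{C_n}d\|^2+o(1)\le Q_{C_n}(d)+o(1)\to Q_C(d).
\]
This proves (a). Since $C_n^\top\to C$, also $\limsup\|\tilde b_n(d)\|^2\le Q_C(d)$.

Finally, apply the identity
\[
\|h+b\|^2+\|h-\tilde b\|^2-\|h\|^2-\|h+b-\tilde b\|^2=2\langle b,\tilde b\rangle
\]
to $h_n$, $b_n(d)$ and $\tilde b_n(d)$. By \eqref{eq:iso}, \eqref{eq:c3} and \eqref{eq:c4}, the left side tends to $F(d)^2+F(-d)^2-2r^2$. The right side is at least $-2Q_C(d)+o(1)$, which proves (c).
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}
\begin{proof}
For any sequence of symmetric copulas, Lemma~\ref{lem:limit} applies with $r=0$, and gives $F^2\le Q_C$. Along the subsequence it provides, \eqref{eq:SB} yields
\[
\limsup\PP(4nR_n>z^2)\le\PP\{F(\DD)\ge z\}\le\PP\{Q_C(\DD)\ge z^2\}\le\alpha .
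\]
The sequence of copulas and sample sizes was arbitrary, so the supremum over $\mathscr H_0$ has upper limit at most $\alpha$. If $m/\sqrt n\to\infty$, then $(nR_{n,m})^{1/2}\le(nR_n)^{1/2}+o(1)$ by \eqref{eq:det}, and the same argument applies to $R_{n,m}$.

It remains to find the limit under $C_*$. The copula of $(U,U+\tau\bmod1)$ is
\[
M_\tau(u,v)=\min\{u,(v-\tau)_+\}+\min\{(u-1+\tau)_+,v\},\qquad M_\tau^\top=M_{1-\tau}.
\]
In a sample from $C_*$, the ranks of the $Y_i$ are a cyclic shift of those of the $X_i$ by $n\tau_n$, where $\tau_n=n^{-1}\sum_i\II(X_i>1/2)$. Hence $\|\widehat C_n-M_{\tau_n}\|_\infty\le2/n$, and $\sqrt n(1-2\tau_n)\rightsquigarrow Z$.

Let $J$ be the indicator of the triangle $\{u<1/2<v<u+1/2\}$, so that $\|J-J^\top\|_2^2=1/4$. The function $(M_\tau-M_{1-\tau})/(1-2\tau)$ is bounded by $1$. It equals $J-J^\top$ outside a neighbourhood of the lines $u=1/2$, $v=1/2$ and $|u-v|=1/2$, and this neighbourhood shrinks as $\tau\to1/2$. So the function tends to $J-J^\top$ in $L^2$. Its image under $B_m$ does too when $m\to\infty$. Therefore $4nR_n$ and $4nR_{n,m}$ both equal $n(1-2\tau_n)^2+o_p(1)$, which converges weakly to $Z^2$.
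\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
\begin{proof}
Both claimed bounds decrease in $\rho$. By Lemma~\ref{lem:limit}, it suffices to prove them as upper bounds for the probability of $A=\{F(\DD)\le z\}$, with a finite $r\ge\rho$ in place of $\rho$. The matching lower bound in (ii) follows from Theorems~\ref{thm:lower} and~\ref{thm:size}.

Put $x=r-z$ and $y=r+z$, and write $Q=Q_C(\DD)$. The event $A'=\{F(-\DD)\le z\}$ has the same probability as $A$, so $2\PP(A)=\PP(A\cup A')+\PP(A\cap A')$. By (b) and (c),
\begin{equation}\label{eq:AA}
A\cup A'\subset\{x^2\le\gamma(\DD)\le y^2\},\qquad A\cap A'\subset\{Q\ge xy,\ \gamma(2\DD)\le4z^2\}.
\end{equation}
Since $\gamma(\DD)\le Q$, inequality \eqref{eq:SB} gives $\PP(A)\le\oPhi(x)+\oPhi(\sqrt{xy})$ for $x\ge1.24$. This is (i).

For (ii), let $G(s)=\PP(Z^2\ge s)$, so that $2\beta(r)=G(x^2)-G(y^2)$. A number $\delta$ will measure how far $\gamma(\DD)$ is from a squared standard normal variable. It will be shown that $\PP\{\gamma(\DD)\ge x^2\}$ falls below $G(x^2)$ by at least $\delta G(x^2)$, and that all other corrections are smaller multiples of $\delta$. Below, $K$ denotes absolute constants, and ``large $r$'' refers to a threshold depending only on $z$.

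\medskip\noindent\emph{Step 1: reduction to one dominant eigenvalue.}
Write $Q=\sum_j\lambda_jZ_j^2$ with $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\sum_j\lambda_j\le1$, and put $\varepsilon=1-\lambda_1$. If $\varepsilon\ge1/20$, then $\EE e^{0.51Q}=\prod_j(1-1.02\lambda_j)^{-1/2}\le K$. Thus $\PP(A)\le\PP(Q\ge x^2)\le Ke^{-0.51x^2}$, which is less than $\beta(r)$ for large $r$.

Assume from now on that $\varepsilon<1/20$. The variable $Z=Z_1$ is a continuous linear functional of $\DD$. With $e=\EE(Z\DD)\in\mathscr A$, the process $\DD'=\DD-Ze$ is independent of $Z$, and
\[
Q=(1-\varepsilon)Z^2+Q',\qquad Q'=Q_C(\DD')=\sum_{j\ge2}\lambda_jZ_j^2,\qquad\EE Q'\le\varepsilon .
\]

\medskip\noindent\emph{Step 2: the defect $\Delta=Q_C-\gamma$.}
On a finite-dimensional space, a continuous, even, negative definite function vanishing at $0$ is the exponent of a symmetric infinitely divisible law \citep{Schoenberg1938}. On any such subspace of $\mathscr A$, the L\'evy-Khintchine formula therefore gives
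\[
\gamma(d)=Q_1(d)+\int2\{1-\cos\omega(d)\}\,\nu(\mathrm d\omega),
\]
where $Q_1$ is a nonnegative quadratic form and $\nu$ is a measure on linear functionals. Let $s\to0$ in $\gamma(sd)/s^2\le Q_C(d)$. Fatou's lemma shows that $Q_0(d)=Q_C(d)-Q_1(d)-\int\omega(d)^2\nu(\mathrm d\omega)$ is a nonnegative quadratic form. Thus
\[
\Delta(d)=Q_0(d)+\int\chi\{\omega(d)\}\,\nu(\mathrm d\omega),\qquad\chi(t)=t^2-2+2\cos t .
\]
The function $\chi(t)$ lies between two positive multiples of $\min(t^2,t^4)$. Hence there is an absolute constant $K_0\ge2$ such that, for all $d,d'\in\mathscr A$ and $s\in\mathbb R$,
\begin{equation}\label{eq:defect}
\Delta(d\pm d')\le K_0\{\Delta(d)+\Delta(d')\},\qquad
\frac{s^2-1}{K_0}\,\Delta(d)\le\Delta(sd)\le K_0(1+s^4)\Delta(d).
\end{equation}
Put $\kappa=\Delta(e)$, so that $\kappa\le Q_C(e)=\lambda_1\le1$, and let $\delta=\varepsilon+\kappa/K_0^2<1/2$. Since $0\le\Delta(\DD')\le Q'$, \eqref{eq:defect} gives
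\[
\kappa K_0^{-2}(Z^2-1)-Q'\le\Delta(\DD)\le K_0^2\kappa(1+Z^4)+K_0Q' .
\]
Substituting in $\gamma(\DD)=(1-\varepsilon)Z^2+Q'-\Delta(\DD)$ yields
\begin{gather}
\gamma(\DD)\le(1-\delta)Z^2+\delta+2Q',\label{eq:up}\\
\max\{\Delta(\DD),\,Z^2-\gamma(\DD)\}\le W:=K\{\delta(1+Z^4)+Q'\}.\label{eq:W}
\end{gather}

\medskip\noindent\emph{Step 3: the tail at $x^2$.}
The form of the $\chi_1^2$ density gives $G(s+t)\le e^{-t/2}G(s)$ for $s,t\ge0$. Also, $e^sG(s)$ is eventually increasing and tends to infinity. So $G(s-t)\le e^tG(s)$ for all $t\ge0$ once $s$ is large. Finally, $\EE e^{4Q'}=\prod_{j\ge2}(1-8\lambda_j)^{-1/2}\le e^{8\varepsilon}$. By \eqref{eq:up}, for large $r$,
\begin{align*}
\PP\{\gamma(\DD)\ge x^2\}&\le\EE\,G(x^2+\delta x^2-2\delta-4Q')\\
&\le G(x^2)\,e^{-\delta x^2/2+10\delta}\le G(x^2)\,e^{-2\delta}\le(1-\delta)G(x^2).
\end{align*}

\medskip\noindent\emph{Step 4: the tail at $y^2$.}
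By \eqref{eq:W}, $\PP\{\gamma(\DD)>y^2\}\ge G(y^2)-\PP(y^2<Z^2\le y^2+W)$. Split the last event in two. If $Z^2\le2y^2$, then $Z^2$ lies in an interval starting at $y^2$, of length $K\{\delta(1+4y^4)+Q'\}$. This length is independent of $Z$, and the density of $Z^2$ there is at most $e^{-y^2/2}$. If $Z^2>2y^2$, then $W\ge1$, so this part has probability at most $\EE\{W\II(Z^2>2y^2)\}\le K\delta y^4e^{-y^2}$. Therefore
\[
\PP\{\gamma(\DD)>y^2\}\ge G(y^2)-K\delta y^4e^{-y^2/2}.
\]

\medskip\noindent\emph{Step 5: the intersection.}
On $A\cap A'$, \eqref{eq:AA} gives $\Delta(2\DD)\ge4xy-4z^2$. For large $r$, it follows from \eqref{eq:defect} and \eqref{eq:W} that $W\ge\Delta(\DD)\ge1$ on this event. Minkowski's inequality and the Gaussian moments give $(\EE W^p)^{1/p}\le K\delta p^2$ for $p\ge1$. By \eqref{eq:SB}, $\PP(Q\ge xy)\le e^{-xy/2}$. H\"older's inequality with $p=xy$ now yields
\[
\PP(A\cap A')\le\EE\{W\II(Q\ge xy)\}\le K\delta y^4e^{-xy/2}.
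\]

Combine Steps 3 to 5 with \eqref{eq:AA}, and note that $y^2\ge xy=x^2+2xz$. This gives
\[
2\PP(A)\le2\beta(r)-\delta\big\{G(x^2)-Ky^4e^{-xz}e^{-x^2/2}\big\}.
\]
Since $G(x^2)\sim\sqrt{2/\pi}\,e^{-x^2/2}/x$ and $z>0$, the expression in braces is positive for large $r$. Hence $\PP(A)\le\beta(r)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}
\begin{proof}
If $m/n\to\infty$, then \eqref{eq:det} gives $(nR_{n,m})^{1/2}=(nR_n)^{1/2}+o(1)$. So Lemma~\ref{lem:limit}, and with it Theorem~\ref{thm:power}, holds for $R_{n,m}$.

For (ii), let $k=\lceil(mn)^{1/4}\rceil$. Then $k/\sqrt n\to0$, $k/m\to0$ and $k^2/m\to\infty$. Write $\Pi(u,v)=uv$ and define
\[
C_n(u,v)=uv+3\rho\,n^{-1/2}\sin(2\pi ku)\,v(1-v).
\]
Its density tends to $1$ uniformly, so $C_n$ is a smooth copula for large $n$. As $\sin(2\pi ku)$ and $u(1-u)$ are orthogonal, $4nR_{C_n}=6\rho^2/5$. The gradient of $C_n$ tends uniformly to that of $\Pi$. The expansion of $\widehat C_n$ in Appendix~\ref{app:limit} therefore gives $\sqrt n(\widehat C_n-C_n)=L_\Pi\GG_n+o_p(1)$ uniformly. For $0<u<1$,
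\[
\Big|\sum_{j=0}^me^{2\pi\mathrm ikj/m}P_{m,j}(u)\Big|=\big\{1-4u(1-u)\sin^2(\pi k/m)\big\}^{m/2}\to0 .
\]
By dominated convergence, $\sqrt n\|B_m(C_n-C_n^\top)\|_2\to0$. The operators $B_m$ are contractions in the supremum norm and tend to the identity on continuous functions. Hence $nR_{n,m}\rightsquigarrow\|L_\Pi\DD\|_2^2$, as under independence.

The $h$-th multiplier replicate of $nR_{n,m}$ in \cite{Lyu2022} is $\|\mathbb B_h-\mathbb B_h^\top\|_2^2$. Here $\mathbb B_h$ is obtained by applying $L_C$, with $C$ replaced by $B_m\widehat C_n$, to $B_m\mathbb M_h$, where
\[
\mathbb M_h(u,v)=n^{-1/2}\sum_{i=1}^n(\xi_i^{(h)}-\bar\xi^{(h)})\II(\widehat U_i\le u,\widehat V_i\le v)
\]
and the $\xi_i^{(h)}$ are independent standard exponential variables with sample mean $\bar\xi^{(h)}$. The central limit theorem of \citet[Section~2.8]{vdVW1996} also applies to quadrant indicators weighted by $\xi^{(h)}-1$. Together with the uniform consistency of the sample quantiles, it shows that $\GG_n,\mathbb M_1,\dots,\mathbb M_H$ converge jointly to independent $\Pi$-Brownian bridges. Further, $\partial_uB_m\widehat C_n$ lies in $[0,1+m/n]$, and for $0<u<1$,
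\[
|\partial_uB_m\widehat C_n(u,v)-v|\le\|\widehat C_n-\Pi\|_\infty\sum_{j=0}^m|P'_{m,j}(u)|\le O_p(n^{-1/2})\sqrt{\frac m{u(1-u)}} .
\]
The other derivative is treated in the same way. Both thus converge in $L^2$, in probability, to the derivatives of $\Pi$. The statistic and its $H$ replicates consequently converge jointly to independent copies of the continuous variable $\|L_\Pi\DD\|_2^2$. So the P-value is asymptotically uniform on $\{0,1/H,\dots,1\}$, as it is under independence.
\end{proof}

\section{Proof of Theorem~\ref{thm:ks}}\label{app:ks}
\begin{proof}
The following form of \citet[Theorem~1]{Hoeffding1963} is used. Let $S$ be the average of $n$ independent variables in $[-1,1]$, and let $0<s<t<1$. If $\EE S=0$, then $\PP(S\ge s)\le e^{-n\kl(s,0)}$. If $\EE S\ge t$, then $\PP(S\le s)\le e^{-n\kl(s,t)}$.

\medskip\noindent\emph{Unknown margins.}
To prove \eqref{eq:ks}, take the margins to be uniform. Let $\mu_n$ be the empirical law of the $(X_i,Y_i)$, and $\mu_n^\top$ that of the $(Y_i,X_i)$. For $w=(x,y)$ and $i,j\in\{0,1\}$, let $O_{ij}(w)$ be the quadrant of points $(a,b)$ with $\II(a>x)=i$ and $\II(b>y)=j$. Put
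\[
S_{ij}(w)=(-1)^{i+j}(\mu_n-\mu_n^\top)\{O_{ij}(w)\}.
\]
This is an average of $n$ independent variables in $\{-1,0,1\}$, with mean $C(w)-C^\top(w)$.

Let $k$ be the number of $X_i\le x$ and $\ell$ the number of $Y_i\le y$, and put $D(w)=f_n(k/n,\ell/n)$. Then $T_n=\max_w|D(w)|$. Choose $w'=(x',y')$ such that exactly $k$ of the $Y_i$ are at most $x'$ and exactly $\ell$ of the $X_i$ are at most $y'$. The two-by-two tables $\mu_n\{O_{ij}(w)\}$ and $\mu_n^\top\{O_{ij}(w')\}$ have the same margins, so
\[
\mu_n\{O_{ij}(w)\}-\mu_n^\top\{O_{ij}(w')\}=(-1)^{i+j}D(w).
\]
For some $(i,j)$ one has $O_{ij}(w)\subset O_{ij}(w')$, with the reverse inclusion for $(1-i,1-j)$. These two index pairs have the same parity. So $D(w)$ lies between $S_{ij}(w)$ and $S_{1-i,1-j}(w)$, and
\begin{equation}\label{eq:sandwich}
\min_{i,j}S_{ij}(w)\le D(w)\le\max_{i,j}S_{ij}(w).
\end{equation}

If $T_C\ge t$, fix $w$ with $C(w)-C^\top(w)\ge t$. By \eqref{eq:sandwich}, $T_n\le s$ implies $S_{ij}(w)\le s$ for some $(i,j)$. This gives the second bound in \eqref{eq:ks}. Under $\mathscr H_0$, condition on the unordered pairs $\{X_i,Y_i\}$. The summands of each $S_{ij}(w)$ remain independent and centred, and at most $(2n+1)^2$ positions of $w$ need to be considered. A union bound over these positions, the four quadrants and the two signs gives the first bound.

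Taking $s=s_t$ shows that the test based on $T_n$ has exponent at least $I(t)$. The same holds for $T_{n,m}$ when $m\to\infty$, by \eqref{eq:det} and the continuity of $\kl$. Conversely, as $t<1/3$, Lemma~\ref{lem:coin} shows that $P_{t,\eta}$ has $T_C\ge t$ for small $\eta$. Testing $P_{0,\eta}$ against $P_{t,\eta}$ is the coin problem with exponent $I(t)$, so no test has a larger exponent.

\medskip\noindent\emph{Known margins.}
The margins may now be transformed to uniform ones. For $u\le v$, cut $[0,1]$ at $u$ and $v$ into three intervals, and let $p_{ij}$ be the resulting cell probabilities. Equality of the margins gives
\[
p_{12}-p_{21}=p_{23}-p_{32}=p_{31}-p_{13}=C(u,v)-C(v,u).
\]
Let $g_{u,v}$ equal $1$ on the cells $12,23,31$, $-1$ on their transposes, and $0$ elsewhere. It is antisymmetric and has mean $3\{C(u,v)-C(v,u)\}$. Reject when $\sup_{u\le v}|\int g_{u,v}\dd\mu_n|>s_{3t}$. By the arguments above, the two error probabilities are at most $2(2n+1)^2e^{-nI(3t)}$ and $e^{-nI(3t)}$.

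Conversely, put $g=g_{1/3,2/3}$. Both $\frac32|g|$ and $\frac32(|g|+3tg)$ are copula densities. The first is symmetric and the second has $T_C\ge t$. Their likelihood ratio is $1+3tg$, and $g$ is a fair sign under the first. This is the coin problem with exponent $I(3t)$.
\end{proof}

\end{document}
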